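\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\hF}{\hat{\mathbf{F}}}
\newcommand{\PF}{P_{\hat{\mathbf{F}}}}
\newcommand{\MF}{M_{\hat{\mathbf{F}}}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Oracle Inequality for\\ Factor-Augmented Panel Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the oracle inequality of Babii, Barbaglia, Ghysels, and Striaukas for the factor-augmented sparse-group LASSO. Thresholding cuts the score into three pieces, each of which is handled by H\"older's inequality. One quadratic inequality then delivers both the prediction and the estimation bound. The proof needs no block decompositions, covering numbers, or concentration theorems. The assumptions are unchanged and the constants are slightly smaller.
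\end{abstract}

\section{Introduction}

In a mixed-frequency panel regression, each predictor contributes a group of coefficients, and common shocks enter through latent factors. It is then natural to add estimated factors to the regression and to penalize the other coefficients with the sparse-group LASSO (sg-LASSO) of \citet{simon2013}. \citet[Theorem 1]{babii2026} prove an oracle inequality for this estimator at a rate that benefits from sparsity both across and within groups. The main difficulty is to control the correlation between the errors and the regressors, known as the score, at this rate.

This paper proves their theorem by a shorter argument. The original proof sorts an arbitrary coefficient vector into blocks of groups, sorts each block into blocks of coordinates, and covers the resulting sparse spheres by nets. It then derives the two bounds once inside and once outside the restricted eigenvalue cone. We threshold the score instead, so that three pieces take the place of the two nested families of blocks. A Gaussian integral takes the place of the nets, and its better constant lets us derive the two bounds only once.

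Restricted eigenvalue arguments go back to \citet{bickel2009}, and \citet{bellec2018} refine them to reach the optimal rate for the LASSO. We borrow from these papers the device of keeping a fraction of the penalty on the left of the basic inequality. For the sg-LASSO, \citet{cai2022} prove the minimax lower bound and a nearly matching upper bound, using dual certificates under an incoherence condition. \citet{li2023} reach the optimal rate for Gaussian errors and groups of equal size. They bound order statistics of the score at every sparsity level and then apply Gaussian concentration. Their longer argument allows a weaker normalization of the design than the one used here, and we do not reprove their result.

The closest work in method is \citet[Section 2.2]{zhang2023}, which builds on \citet{ndaoud2020}. In their study of iterative hard thresholding, they observe that if all doubly sparse subvectors of the score are small, then thresholding it by coordinates and then by groups leaves a doubly sparse vector. Our thresholding step is a version of their observation. What we add is that the two discarded pieces are absorbed by the two penalties of the sg-LASSO, so that the observation also settles the convex problem, with no restricted isometry condition. A related splitting describes the dual ball of the sg-LASSO norm; see \citet{ndiaye2016}. The Gaussian integral is a standard device; see \citet{hsu2012}.

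\paragraph*{Notation}

We write $[p]=\{1,\dots,p\}$, $|J|$ for the size of a set $J$, and $|v|_q$ for the $\ell_q$ norm of a vector $v$. For $v\in\R^p$ and $J\subset[p]$, the vector $v_J\in\R^p$ agrees with $v$ on $J$ and vanishes on $J^c=[p]\setminus J$. Given a partition $G_1,\dots,G_K$ of $[p]$ into groups, $\|v\|_{2,1}=\sum_{k=1}^K|v_{G_k}|_2$. On $\R^n$ we use $\langle v,w\rangle_n=v^\top w/n$ and $\|v\|_n=|v|_2/\sqrt n$.

\section{Factor-Augmented Panel Regressions}

We work in the setting of \citet{babii2026}. Stacking the observations on $N$ units over $T$ periods gives
\begin{equation}\label{eq:model}
	\mathbf y=\mathbf Q\delta+\mathbf F\gamma+\mathbf A+\mathbf E.
\end{equation}
Here $\mathbf Q\in\R^{NT\times p}$ holds the observed regressors, $\mathbf F\in\R^{NT\times R}$ the latent factors, $\mathbf A\in\R^{NT}$ the misspecification errors, and $\mathbf E\in\R^{NT}$ the regression errors.

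\subsection{MIDAS Groups and Estimated Factors}

MIDAS aggregation turns each high-frequency predictor into several columns of $\mathbf Q$. It matters below only through the resulting partition $G_1,\dots,G_K$ of $[p]$, which may be arbitrary. The sparsity of the nonrandom vector $\delta$ is described by
\begin{equation*}
	S=\{j:\delta_j\neq0\},\qquad \mathcal A=\{k:\delta_{G_k}\neq0\},\qquad s=|S|,\qquad m=|\mathcal A|.
\end{equation*}
Let $d_{(m)}$ be the largest possible size of a union of $m$ groups. The tuning parameters below presuppose $\delta\ne0$, so $1\leq m\leq K$ and $1\leq s\leq d_{(m)}$.

The estimated factors $\hF\in\R^{NT\times R}$ are the leading $R$ principal components of a block of columns of $\mathbf Q$. We denote by $\PF$ the orthogonal projection onto their span, and we set $\MF=I_{NT}-\PF$ and $\tQ=\MF\mathbf Q$.

\subsection{Oracle Inequality for the sg-LASSO}

The estimator is any solution of
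\begin{equation}\label{eq:estimator}
	(\hat\delta,\hat\gamma)\in\argmin_{(d,c)\in\R^p\times\R^R}
	\|\mathbf y-\mathbf Qd-\hF c\|_{NT}^2+2\lambda_1|d|_1+2\lambda_2\|d\|_{2,1},
\end{equation}
and its estimation error is measured in the norm
\begin{equation*}
	\Psi(v):=\frac{|v|_1}{\sqrt s}+\frac{\|v\|_{2,1}}{\sqrt m}.
\end{equation*}

\begin{assumption}\label{as:score}
	For some $\sigma>0$ and all $a\in\R^p$, we have $\E\big[e^{a^\top\tQ^\top\mathbf E}\mid\mathbf Q\big]\leq e^{\sigma^2NT|a|_2^2/2}$.
\end{assumption}

\begin{assumption}\label{as:re}
	For some $\kappa>0$, the following event has probability $1-o(1)$: every $v\in\R^p$ with $\Psi(v)\leq10|v|_2$ satisfies $\|\tQ v\|_{NT}\geq\kappa|v|_2$.
\end{assumption}

\begin{assumption}\label{as:tuning}
	For some $\epsilon\in(0,1)$, we have $\lambda_1=r/\sqrt s$ and $\lambda_2=r/\sqrt m$, where
	\begin{equation*}
		r:=4\sqrt2\,\sigma\sqrt{\frac{H}{NT}},\qquad
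		H:=m\log\frac{eK}{m}+s\log\frac{5ed_{(m)}}{s}+\log\frac2\epsilon.
	\end{equation*}
\end{assumption}

These are Assumptions 1--3 of \citet{babii2026}, who write $r_{s,m}$ for $r$. The first makes the score sub-Gaussian, and the second bounds the projected design from below on a cone. Under the third, the penalty in Equation~\eqref{eq:estimator} equals $2r\Psi(d)$.

\begin{theorem}\label{thm:oracle}
	Under Assumptions~\ref{as:score}, \ref{as:re}, and \ref{as:tuning}, with probability at least $1-\epsilon-o(1)$,
	\begin{equation}\label{eq:prediction}
		\|\mathbf Q\hat\delta+\hF\hat\gamma-\mathbf Q\delta-\mathbf F\gamma\|_{NT}
		\leq\frac{10r}{3\kappa}+\sqrt2\|\mathbf A\|_{NT}+2\|\MF\mathbf F\gamma\|_{NT}+\|\PF\mathbf E\|_{NT}
	\end{equation}
	and
	\begin{equation}\label{eq:estimation}
		\frac{|\hat\delta-\delta|_1}{\sqrt s}+\frac{\|\hat\delta-\delta\|_{2,1}}{\sqrt m}
		\leq\frac{100r}{3\kappa^2}+\frac3r\|\MF\mathbf F\gamma+\MF\mathbf A\|_{NT}^2.
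	\end{equation}
\end{theorem}

Theorem 1 of \citet{babii2026} is the same statement with the larger constants $3.5$, $40$, and $5$ in place of $10/3$, $100/3$, and $3$, so it follows at once. The Appendix contains the complete proof, which relies on none of the papers cited above.

\begin{remark}
	We keep four elementary steps of the original proof: the count of supports, the first-order condition, the split of the penalty into active and inactive terms, and the final triangle inequality. The two block decompositions are gone, as are the nets, the bound on their size, and the passage from a net to the sphere. Of the two cases, only the sign check after Equation~\eqref{eq:key} remains.
\end{remark}

\begin{remark}
	Lemma~\ref{lem:score} below has the factor $r/3$ where Lemma A.1 of \citet{babii2026} has $r/2$. This gain is what merges the two cases. It pays for the term $r\Psi(\Delta)/6$ in Equation~\eqref{eq:key}. With the factor $r/2$, adding any such term to the same calculation would push the constant in the prediction bound above $3.5$.
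\end{remark}

\newpage
\appendix
\begin{center}
	\Large\bfseries APPENDIX
\end{center}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{lemma}\label{lem:score}
	If Assumptions~\ref{as:score} and \ref{as:tuning} hold, then with probability at least $1-\epsilon$,
	\begin{equation*}
		\langle\mathbf E,\tQ v\rangle_{NT}\leq\frac r3\big(|v|_2+\Psi(v)\big),\qquad\forall v\in\R^p.
	\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
	Rescale the score as $\xi:=3\tQ^\top\mathbf E/(rNT)$. The claim becomes $\xi^\top v\leq|v|_2+\Psi(v)$, and the two assumptions give $\E e^{a^\top\xi}\leq e^{9|a|_2^2/(64H)}$ for all $a\in\R^p$.

	Call a set $J\subset[p]$ \emph{sparse} if it has at most $s$ elements and lies in a union of $m$ groups. Since $\sum_{j=0}^k\binom nj\leq(en/k)^k$ for $1\leq k\leq n$, there are at most $(eK/m)^m(ed_{(m)}/s)^s$ sparse sets. Let $J$ be one of them and let $g\sim N(0,I_p)$ be independent of $\xi$. Integrating $e^{\sqrt{2H}g_J^\top\xi}$ over $g$ and $\xi$ in the two possible orders gives
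	\begin{equation*}
		\E e^{H|\xi_J|_2^2}=\E e^{\sqrt{2H}g_J^\top\xi}\leq\E e^{9|g_J|_2^2/32}=(16/7)^{|J|/2}\leq5^s.
	\end{equation*}
	Hence $\Pr(|\xi_J|_2>1)\leq5^se^{-H}$ by Markov's inequality. By the union bound and the definition of $H$, with probability at least $1-\epsilon$,
	\begin{equation}\label{eq:event}
		|\xi_J|_2\leq1\qquad\text{for every sparse }J.
	\end{equation}

	On this event, let $L:=\{j:|\xi_j|>1/\sqrt s\}$, and let $U$ be the union of $m$ groups with the largest values of $|\xi_{L\cap G_k}|_2$. The set $L\cap U$ has fewer than $s$ elements, because any $s$ of them would violate Equation~\eqref{eq:event}. It is therefore sparse, and $|\xi_{L\cap U}|_2\leq1$. In other words, the $m$ largest of the numbers $|\xi_{L\cap G_k}|_2^2$ sum to at most one, so each of the others is at most $1/m$. H\"older's inequality now gives, for every $v\in\R^p$,
	\begin{equation*}
		\xi^\top v=\xi_{L\cap U}^\top v+\xi_{L^c}^\top v+\sum_{k:\,G_k\not\subset U}\xi_{L\cap G_k}^\top v_{G_k}
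		\leq|v|_2+\frac{|v|_1}{\sqrt s}+\frac{\|v\|_{2,1}}{\sqrt m}.\qedhere
	\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
	We work on the intersection of the events in Lemma~\ref{lem:score} and Assumption~\ref{as:re}, which has probability at least $1-\epsilon-o(1)$. Put
	\begin{equation*}
		\Delta:=\hat\delta-\delta,\qquad x:=\|\tQ\Delta\|_{NT},\qquad\eta:=\MF\mathbf F\gamma+\MF\mathbf A.
	\end{equation*}
	Since $c$ is not penalized in Equation~\eqref{eq:estimator}, the residual $\hat{\mathbf e}:=\mathbf y-\mathbf Q\hat\delta-\hF\hat\gamma$ equals
	\begin{equation}\label{eq:residual}
		\hat{\mathbf e}=\MF(\mathbf y-\mathbf Q\hat\delta)=\eta+\MF\mathbf E-\tQ\Delta.
	\end{equation}
	Optimality in $d$ says that $\mathbf Q^\top\hat{\mathbf e}/(NT)=\tQ^\top\hat{\mathbf e}/(NT)$ is a subgradient of $r\Psi$ at $\hat\delta$. Thus $-\langle\hat{\mathbf e},\tQ\Delta\rangle_{NT}\leq r\Psi(\delta)-r\Psi(\hat\delta)$. By Equation~\eqref{eq:residual} and the Cauchy--Schwarz inequality,
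	\begin{equation}\label{eq:basic}
		x^2-x\|\eta\|_{NT}\leq\langle\mathbf E,\tQ\Delta\rangle_{NT}+r\Psi(\delta)-r\Psi(\hat\delta).
	\end{equation}

	Write $\Psi(\Delta)=\psi_1+\psi_0$, where $\psi_1$ collects the active terms and $\psi_0$ the rest. By the Cauchy--Schwarz inequality,
	\begin{equation*}
		\psi_1:=\frac{1}{\sqrt s}\sum_{j\in S}|\Delta_j|+\frac1{\sqrt m}\sum_{k\in\mathcal A}|\Delta_{G_k}|_2\leq2|\Delta|_2.
	\end{equation*}
	The triangle inequality, applied term by term, gives $\Psi(\delta)-\Psi(\hat\delta)\leq\psi_1-\psi_0$. Add $r\Psi(\Delta)/6$ to both sides of Equation~\eqref{eq:basic} and use Lemma~\ref{lem:score}:
	\begin{equation}\label{eq:key}
		\begin{aligned}
			x^2-x\|\eta\|_{NT}+\frac r6\Psi(\Delta)
			&\leq r\left(\frac{|\Delta|_2}{3}+\frac{\psi_1+\psi_0}{2}+\psi_1-\psi_0\right)\\
			&\leq r\left(\frac{10}{3}|\Delta|_2-\frac{\psi_0}{2}\right)
			\leq\frac{10r}{3\kappa}\,x.
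		\end{aligned}
	\end{equation}
	The last step needs justification only if the last bracket is positive. Then $\psi_0\leq7|\Delta|_2$, so $\Psi(\Delta)\leq9|\Delta|_2$, and Assumption~\ref{as:re} gives $|\Delta|_2\leq x/\kappa$.

	With $b:=10r/(3\kappa)+\|\eta\|_{NT}$, Equation~\eqref{eq:key} reads
	\begin{equation*}
		\frac r6\Psi(\Delta)\leq x(b-x).
	\end{equation*}
	The left side is nonnegative, so $x\leq b$. The right side is at most $b^2/4$, so
	\begin{equation*}
		\Psi(\Delta)\leq\frac{3b^2}{2r}\leq\frac{100r}{3\kappa^2}+\frac3r\|\eta\|_{NT}^2,
	\end{equation*}
	which is Equation~\eqref{eq:estimation}. Finally, by Equations~\eqref{eq:model} and \eqref{eq:residual},
	\begin{equation*}
		\mathbf Q\hat\delta+\hF\hat\gamma-\mathbf Q\delta-\mathbf F\gamma
		=\mathbf A+\mathbf E-\hat{\mathbf e}
		=\tQ\Delta-\MF\mathbf F\gamma+\PF\mathbf A+\PF\mathbf E.
	\end{equation*}
	Equation~\eqref{eq:prediction} follows from the triangle inequality, the bound $x\leq b$, and $\|\MF\mathbf A\|_{NT}+\|\PF\mathbf A\|_{NT}\leq\sqrt2\|\mathbf A\|_{NT}$, which holds by orthogonality.
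\end{proof}

\end{document}
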